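# Fractal Free Boundaries in Wavelet-Based Approximations of Fractional Obstacle Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dahlke and Surowiec discretize the obstacle problem in $H^s(0,1)$, $0<s<1/2$, after exchanging the Sobolev norm for an equivalent Haar wavelet norm. We ask what this exchange does to the free boundary. Inside a proper dyadic subinterval on whose closure the obstacle is $C^1$ with nonvanishing derivative, the free boundary of the limit problem is either empty or of Hausdorff dimension strictly between 0 and 1, provided $s>s_*=0.1857\ldots$ This threshold is sharp, and $4^{s_*}$ is a root of $6b^3-3b^2-68b+80$. For every $s\in(0,1/2)$, the same dichotomy holds for almost every vertical shift of the obstacle. After an arbitrarily small random $C^1$ perturbation, and again for almost every shift, the dimension almost surely equals a constant $d(s)\in(s,2s)$ that is independent of the obstacle. As an application, the perpetual American put in the Haar norm with $s=1/4$ has a fractal exercise boundary.

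Keywords: Haar Wavelets, Fractional Obstacle Problem, Free Boundary, Hausdorff Dimension, $\beta$-Expansions
AMS MSC: 65T60, 65K15, 35R35, 28A80, 37E05

## 1 Introduction

Norm equivalences are a main attraction of wavelet methods, since they turn a nonlocal energy into a weighted sum of squares. Dahlke and Surowiec [6] combine this with a discretization of bound constraints in the single-scale basis and obtain a fast method for fractional obstacle problems. On $\Omega=[0,1)$ and for $0<s<1/2$, the method rests on the norm

$$\|v\|_s^2:=\Big(\int_\Omega v\Big)^2+\sum_{j\ge0}\sum_k4^{sj}\langle v,\psi_{j,k}\rangle^2,$$

where $\psi_{j,k}$ are the Haar wavelets. The discrete solutions converge to the solution of

$$\min\{\|v-h\|_s^2\ \text{ over } v\in H^s(\Omega)\mid v\ge\eta\ \text{a.e.}\}\tag{1.1}$$

with $h=0$. Varying $h\in\mathbb R$ amounts to shifting the obstacle $\eta$ vertically.

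Equivalent norms need not have the same minimizer. In applications, moreover, the object of interest is often the active set, which is estimated in [6, Figure 4] for a perpetual American put. For the fractional Laplacian on the line and a smooth obstacle with bounded positivity set, almost every downward shift produces only regular, hence isolated, free boundary points [9, 5]. It is therefore natural to ask: *what does the active set of (1.1) look like?*

We show that its boundary is typically fractal, even for affine obstacles. Our results concern dyadic intervals on whose closure $\eta$ is $C^1$ with $\eta'\neq0$, and whose interior meets the free boundary. There, the dimension is positive for every $h$ if $s>s_*$, and this fails for each $s\le s_*$ (Theorem 11). For all $s$ and almost every $h$, it is positive and at most $d(s)$ (Theorem 12). For typical $C^1$ obstacles and almost every $h$, it equals $d(s)$ (Theorem 15).

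The operator behind $\|\cdot\|_s$ is known as the dyadic or $2$-adic fractional Laplacian [1, 14]. Its Markov property and its relation to networks on trees are also known [4, 13]. An obstacle problem on the vertices of a tree is studied in [18]. We have found no earlier work on the free boundary of (1.1).

The closest results concern expansions of numbers in a base $\beta\in(1,2)$. Below the golden ratio, every interior point has a continuum of expansions [7], with exponential growth [8] and positive dimension [2]. For almost every point, see [12, 17]. We show that free boundary points are the expansions of a number under a *nonlinear* analogue of the $\beta$-transformation, and we borrow the branching strategy of these papers. Their theorems do not apply, since our maps are nonlinear, are known only implicitly, and change from one interval to the next. The number $s_*$ plays the role of the golden ratio.

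Section 2 reduces (1.1) to a scalar recursion, which Section 3 analyzes for affine obstacles. Section 4 passes to $C^1$ obstacles, and Section 5 determines the typical dimension. Section 6 returns to the discrete scheme and the put.

## 2 Notation and Preliminary Results

Throughout, $b:=4^s\in(1,2)$ and $p:=1-1/b$. A *cell* is a half-open dyadic interval $Q\subseteq\Omega$, of length $2^{-\ell(Q)}$. Its left and right children are $Q0$ and $Q1$, and $Qw$ is defined accordingly for binary words $w$. We write $\psi_Q$ for its Haar wavelet, $\langle v\rangle_Q$ for the mean over $Q$, and $P_j$ for averaging over the cells of level $j$. Obstacles are assumed Lipschitz on each cell of some level.

### 2.1 Local Problems

For functions on $Q$, set

$$\begin{aligned}E_Q(v)&:=\langle v\rangle_Q^2+|Q|^{-1}\sum_{R\subseteq Q}b^{1+\ell(R)-\ell(Q)}\langle v,\psi_R\rangle^2\\&=\langle v^2\rangle_Q+\sum_{k\ge0}(b^{k+1}-b^k)\big\langle(v-P_{\ell(Q)+k}v)^2\big\rangle_Q.\end{aligned}$$

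Let $u_Q[\eta,t]$ minimize $E_Q(v-t)$ over $v\ge\eta$, and define

$$\Phi_Q(t):=t/b+p\,\langle u_Q[\eta,t]\rangle_Q .$$

A finite-energy function $W$ is a *supersolution* if $E_Q(W,\phi)\ge0$ for all finite-energy $\phi\ge0$.

**Lemma 1.** The function $u=u_Q[\eta,t]$ is the least $v\ge\eta$ for which $v-t$ is a supersolution. It is nondecreasing in $(\eta,t)$, convex in $t$, and increases by $a$ when a constant $a$ is added to both $\eta$ and $t$. Moreover, $t\le u\le\max\{t,\sup_Q\eta\}$, and

$$u=u_{Qi}[\eta,\Phi_Q(t)]\quad\text{on }Qi,\qquad i=0,1.\tag{2.1}$$

*Proof.* The variational inequality shows that $u-t$ is a supersolution. If $v\ge\eta$ and $v-t$ is a supersolution, testing with $\min(u,v)$ gives $E_Q(u-v,(u-v)_+)\le0$. Since $E_Q$ is a positive combination of an $L^2$ norm and variances, $E_Q(w,w_+)\ge E_Q(w_+)$ for all $w$. Hence $u\le v$. The next assertions follow, because supersolutions form a convex cone containing the nonnegative constants.

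Comparing Haar coefficients gives

$$E_Q(v-t)=\min_{z\in\mathbb R}\Big\{\frac{(z-t)^2}{p}+\frac b2E_{Q0}(v-z)+\frac b2E_{Q1}(v-z)\Big\},$$

with minimizer $z=t/b+p\langle v\rangle_Q$. Minimizing jointly in $(v,z)$ proves (2.1). □

In particular, $\Phi_Q$ is convex, has slopes in $[1/b,1]$, and satisfies $\Phi_Q(t)\ge t$. Since $\|v\|_s^2=\frac12(E_{\Omega0}(v)+E_{\Omega1}(v))$, the solution $u$ of (1.1) equals $u_Q[\eta,t_Q]$ on every cell $Q\ne\Omega$, where the *states* $t_Q$ are given by

$$t_{\Omega0}=t_{\Omega1}=h,\qquad t_{Q0}=t_{Q1}=\Phi_Q(t_Q)=t_Q/b+p\langle u\rangle_Q.\tag{2.2}$$

Lemma 1 also yields *stability*: changing $\eta$ by at most $a$ in the maximum norm changes $u$ and every state by at most $a$.

**Remark 2.** The mean value term of $\|\cdot\|_s$ is taken from [6, (2.12)]. The variational inequality shows that giving it another positive weight merely changes $h$.

### 2.2 Active Sets

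By Lemma 1, we may define $u$ everywhere by

$$u(x):=\lim_{Q\downarrow x}\langle u\rangle_Q=\max\Big\{\eta(x),\sup_{Q\ni x}t_Q\Big\}.$$

The *active set* is $\{u=\eta\}$. Its boundary in $\Omega$ is the *free boundary* $\Gamma$, and $\Gamma_I:=\Gamma\cap\operatorname{int}I$. Put

$$D_Q\eta:=\eta+\sum_{k\ge0}(b^{k+1}-b^k)(\eta-P_{\ell(Q)+k}\eta),\qquad\alpha_Q:=\operatorname*{ess\,inf}_QD_Q\eta,\qquad\beta_Q:=\sup_Q\eta.$$

As $b<2$, the series converges uniformly and $0\le\beta_Q-\alpha_Q\lesssim|Q|$. If $\eta$ is Lipschitz and nonconstant on $Q$, evaluation near a minimum point gives $\alpha_Q<\inf_Q\eta$.

Since $E_Q(\eta-t,\phi)=\langle(D_Q\eta-t)\phi\rangle_Q$, we have $u_Q[\eta,t]=\eta$ if and only if $t\le\alpha_Q$. Also, $u_Q[\eta,t]=t$ if and only if $t\ge\beta_Q$. Thus (2.1) implies

$$\Phi_Q(\alpha_Q)=\min_i\alpha_{Qi},\qquad\Phi_Q(\beta_Q)=\beta_Q=\max_i\beta_{Qi}.\tag{2.3}$$

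The inactive set is the union of the cells with $t_Q>\beta_Q$.

**Definition 3.** A cell $I\neq\Omega$ is *mixed* if $\alpha_I<t_I<\beta_I$. It is *noncritical* if $\eta\in C^1(\bar I)$ and $\eta'\ne0$ on $\bar I$. Given $I$, we let $N_n$ count the mixed cells $Iw$ with $|w|=n$.

By (2.3), the ancestors of a mixed cell, other than $\Omega$, are mixed.

**Lemma 4.** Every mixed cell contains an active cell and an inactive cell. If $I$ is noncritical, then a cell $Q\subseteq I$ is mixed if and only if $\Gamma_Q\ne\emptyset$, and in that case it has a mixed child. Furthermore,

$$\overline{\dim}_B\Gamma_I\le\limsup_n n^{-1}\log_2N_n\quad\text{if $I$ is noncritical and mixed.}\tag{2.4}$$

*Proof.* If $Q$ is mixed, then $u\ne\eta$ on $Q$, which gives an inactive cell. Now descend from $Q$ through children with the same value of $\beta$. After $k$ steps, $\beta-t\ge b^{-k}(\beta_Q-t_Q)$, whereas $\beta-\alpha\lesssim2^{-k}$. Eventually $t\le\alpha$, which gives an active cell.

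Let $Q\subseteq I$. If $Q$ is not mixed, strict monotonicity of $\eta$ makes its interior wholly active or wholly inactive. This proves the equivalence. Both intervals $(\alpha_{Qi},\beta_{Qi})$ contain the numbers just below the value of $\eta$ at the midpoint of $Q$. By (2.3), a mixed $Q$ therefore has a mixed child.

Finally, $\Gamma_I$ is covered by the $N_n$ mixed cells $Iw$ and the midpoints of at most $nN_n$ larger mixed cells. □

Let $J_{Q,w}$ be the closed interval of values of $t_Q$ that lead, through (2.2), to $t_{Qw}\in[\alpha_{Qw},\beta_{Qw}]$. These intervals are nested and have length $\lesssim(b/2)^{|w|}|Q|$. Along the digits of $x\in Q$ they shrink to a point $\gamma_Q(x)$, which depends only on $\eta|_Q$. The point $x$ is active if $t_Q<\gamma_Q(x)$ and inactive if $t_Q>\gamma_Q(x)$. Thus $\gamma_Q$ is an exercise signal of the kind used in optimal stopping [3].

If $a\ge0$ and $\chi$ is Lipschitz with $\chi\le1=\chi(x)$, then

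$$\gamma_Q(x;\eta+a\chi)\ge\gamma_Q(x;\eta)+a.\tag{2.5}$$

Indeed, $u_Q[\eta+a\chi,t+a]\le u_Q[\eta,t]+a$, so $x$ is active for $(\eta+a\chi,t+a)$ whenever it is active for $(\eta,t)$.

## 3 Affine Obstacles

### 3.1 A Nonlinear $\beta$-Transformation

Let $\eta(x)=x$. Summing the Haar series gives $\alpha_\Omega=\alpha:=-(b-1)/(2-b)$. Set

$$J:=(\alpha,1),\qquad G(t):=\langle u_\Omega[\eta,t]\rangle_\Omega-t .$$

The function $G$ is convex with slopes in $[-1,0]$. It equals $\frac12-t$ exactly when $t\le\alpha$, and it vanishes exactly when $t\ge1$. Rescaling both children to $\Omega$ turns (2.1) into

$$T_it:=2t+2pG(t)-i,\qquad G(t)=\frac b4\big(G(T_0t)+G(T_1t)\big).\tag{3.1}$$

The maps $T_i$ are convex with slopes in $[2/b,2]$. They satisfy $T_0\alpha=\alpha$, $T_11=1$, and

$$T_1t<t<T_0t=T_1t+1\qquad(t\in J).\tag{3.2}$$

Their inverses $f_i$ are concave contractions that map $J$ into itself. We write

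$$f_w:=f_{w_1}\circ\dots\circ f_{w_n},\qquad T_w:=f_w^{-1},\qquad\rho_w:=|f_w(J)|.$$

An *orbit* is an infinite sequence in $J$ in which each term is the image of the previous one under $T_0$ or $T_1$. Since $|J|>1$, every $t\in J$ starts an orbit. The fixed points $\alpha$ and $1$ repel, so the digits of an orbit are never eventually constant. Each orbit therefore visits the compact set $f_{01}(\bar J)\subset J$ infinitely often.

**Lemma 5.** The function $G$ is continuously differentiable.

*Proof.* Let $g_\pm(t):=-G'(t\pm)$ and $\bar g_\pm(t):=\frac12\sum_ig_\pm(T_it)$. Put $\theta_\lambda(y):=\lambda y/(1+(\lambda-1)y)$. These maps of $[0,1]$ commute, and they are strictly concave for $\lambda>1$. Differentiating (3.1) gives

$$g_\pm=\theta_b(\bar g_\pm).\tag{3.3}$$

Since $y\le\theta_b(y)\le by$, this forces $g_-(1)=0$ and $g_+(\alpha)=1$. So there are no jumps outside $J$.

On $J$, convexity gives $0<g_+\le g_-<1$. Define $\lambda(t)\ge1$ there by $g_-(t)=\theta_{\lambda(t)}(g_+(t))$, and put $\lambda(t)=1$ elsewhere. Suppose $\lambda(t)>1$. Then $\lambda:=\max_i\lambda(T_it)>1$, and

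$$\bar g_-(t)\le\tfrac12\sum_i\theta_\lambda(g_+(T_it))\le\theta_\lambda(\bar g_+(t)).$$

Equality throughout would give $g_+(T_0t)=g_+(T_1t)\in(0,1)$ and then $g_-(T_0t)>g_+(T_1t)$, contradicting convexity. Hence $\lambda(t)<\lambda$ by (3.3).

We obtain an orbit along which $\lambda(\cdot)$ strictly increases. Its visits to $f_{01}(\bar J)$ yield infinitely many jumps of the bounded monotone function $G'$, with sizes bounded below. This is impossible. □

We may now drop the signs $\pm$. As $\log f_i'$ is continuous and the $f_i$ are contractions,

$$f_w'(t)=2^{o(|w|)}\rho_w\quad\text{uniformly in }t\in\bar J\text{ and }w.\tag{3.4}$$

By concavity, $f_w'(\alpha)=\max_{\bar J}f_w'$ is submultiplicative in $w$, and $f_w'(1)=\min_{\bar J}f_w'$ is supermultiplicative. Hence the following limit exists:

$$d(s):=\lim_{n\to\infty}\frac1n\log_2\sum_{|w|=n}\rho_w.$$

**Lemma 6.** We have $s<\int_0^1\log_2(1+(b-1)y)\,dy\le d(s)<2s$.

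*Proof.* By (3.1) and (3.3), $2f_i'(t)=1+(b-1)\bar g(f_it)$. On $\bar J$ this gives $f_0'\le b/2$ and $f_1'<b/2$. Thus $d(s)<\log_2b=2s$.

Since $g\ge\bar g$, and $g=1$ on $(-\infty,\alpha]$, iteration gives

$$\bar g(t)\ge2^{-k}\sum_{|v|=k}g(T_vt)\ge2^{-k}\#\{v:|v|=k,\ f_v(\alpha)\ge t\}.$$

So $\bar g\ge m2^{-k}$ at the $m$-th largest of the points $f_v(\alpha)$. Now $\log_2(2^nf_w'(\alpha))$ is the sum of $\log_2(1+(b-1)\bar g(f_v\alpha))$ over the $n=|w|$ nonempty suffixes $v$ of $w$. Averaging over $w$ and applying Jensen's inequality shows that $d(s)$ is at least the integral. The integral exceeds $\frac12\log_2b$ by strict concavity. □

### 3.2 Unique Orbits

Set $\sigma:=1+\alpha=(3-2b)/(2-b)$ and $\xi:=f_0(\sigma)=f_1(\alpha)$. If only $T_0t$ lies in $J$, then $T_0t\le\sigma$. If only $T_1t$ does, then $T_1t\ge0$.

The polynomial

$$q(b):=6b^3-3b^2-68b+80$$

decreases on $[1,2]$ and has a root $b_*\in(1.293,1.294)$. We put $s_*:=\log_4b_*$.

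**Lemma 7.** If $b>b_*$, every $t\in J$ starts at least two orbits. If $b\le b_*$, there are $\tau,\tau'\in J$ with

$$T_1\tau=\tau',\quad T_0\tau>1,\quad T_0\tau'=\tau,\quad T_1\tau'\le\alpha.$$

*Proof.* Define

$$\nu:=\frac{2(b-1)(b+2)}{16-b^2},\qquad F(y):=\frac32y-1+\nu\Big(\frac32-y\Big).$$

A calculation gives $F(\sigma)=q(b)/\big(2(2-b)(16-b^2)\big)$.

Let $b>b_*$, and suppose some $t$ has only one orbit. Its terms are at most $\sigma$ after each digit 0 and nonnegative after each digit 1. For $y\in[0,1]$, the bound $u_\Omega[\eta,y](x)\ge\max(x,y)$ gives $T_0y\ge2(1-p)y+p(1+y^2)$. Since $b>1.293$, we have $p>0.2266$ and

$$T_0^2(0)\ge3p-2p^2+p^3>0.588>0.586>\sigma.$$

So the digits never contain $100$, and they eventually consist of blocks $1^k0$ with $k\ge1$.

The terms $z_n$ following these blocks satisfy $z_n\le\sigma$, $T_1z_n\ge0$ and, by (3.2), $z_{n+1}\le T_0(T_1z_n)$. The map $T_0\circ T_1$ expands, so $T_0(T_1\sigma)<\sigma$ would force $z_n\to-\infty$. Hence $T_1\sigma\ge\xi$, and also $T_0\sigma\ge1$. By (3.1),

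$$G(\sigma)=\tfrac b4G(T_1\sigma)\le\tfrac b4G(\xi),\qquad G(\xi)=\tfrac b4\big(G(\sigma)+\tfrac32-\sigma\big).$$

Thus $G(\xi)\le\frac{4b}{16-b^2}(\frac32-\sigma)$, and we reach the contradiction

$$0\le T_1\sigma-\xi=\tfrac32\sigma-1+2pG(\sigma)+pG(\xi)\le F(\sigma)<0.$$

Now let $b\le b_*$. Then $\nu<1/4$, so $F$ is increasing and has a zero $\tau\in(\frac12,\sigma]$. Put

$$G_0:=\tfrac{4b}{16-b^2}\big(\tfrac32-\tau\big),\qquad G_1:=\tfrac b4G_0,\qquad\tau':=2\tau-1+2pG_1>0.$$

The equation $F(\tau)=0$ says that $\tau=2\tau'+2pG_0$. Moreover, $G_0=\frac b4(G_1+G(\tau-1))$ and $G(\tau'+1)=0$. With $e_0:=G(\tau')-G_0$ and $e_1:=G(\tau)-G_1$, we have

$$T_i\tau'=\tau-i+2pe_0,\qquad T_i\tau=\tau'+1-i+2pe_1.$$

If $e_0\ge0$, then (3.1) and the monotonicity of $G$ give $e_0\le\frac b4e_1$. If $e_0\le0$, they give the reverse inequality. Hence $|e_0|\le\frac b4|e_1|$, and likewise $|e_1|\le\frac b4|e_0|$. Both errors vanish, and the assertion follows. □

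Unique orbits are rare for every $b$. Call a word $v$ *forced* if there is a $t$ such that, for each $k\le|v|$, the point $T_{v_1\dots v_k}t$ lies in $[\alpha,\sigma]$ when $v_k=0$ and in $[0,1]$ when $v_k=1$. In the next proof, convexity replaces bounded distortion, in the spirit of [15].

**Lemma 8.** The sum of $\rho_v$ over the forced words of length $L$ decays exponentially in $L$.

*Proof.* Fix $k$ with $f_0^k(1)<0$. No forced word contains $10^k$.

The *greedy* orbit of $t\in J$ uses the digit 0 at points $\le\xi$ and the digit 1 otherwise. By induction, the set of $t$ with greedy prefix $w$ is empty or is the image under $f_w$ of an interval with left endpoint $\alpha$. Since $f_w$ is concave, a proportion at least $(f_0^k(\sigma)-\alpha)/|J|$ of this set continues with $0^k$.

Let $U_n$ be the set of $t$ whose first $n$ greedy digits avoid $10^k$. For such $t$, either the first half of these digits vanishes or the second half avoids $0^k$. Hence $|U_n|$ decays exponentially.

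A forced word $v\ne0^L$ has the form $w10^i$ with $i<k$. If $t$ is as in the definition, then $T_wt\ge f_1(0)>\xi$. So each point of $f_w((\alpha,\xi])$ lies between $f_w(\alpha)$ and $t$, and therefore has greedy prefix $w$. For fixed $i$, these intervals are disjoint subsets of $U_{L-k}$. By concavity, their lengths are $\gtrsim\rho_w\ge\rho_v$. Summing over $i$ and adding $\rho_{0^L}\lesssim(b/2)^L$ completes the proof. □

## 4 Obstacles in $C^1$

Let $I$ be noncritical. By reflection, we may assume $\eta'>0$ on $\bar I$. For $Q\subseteq I$ we use the normalized variable

$$\hat t_Q:=\frac{t_Q-\inf_Q\eta}{\sup_Q\eta-\inf_Q\eta},$$

and we normalize $\alpha_Q,\beta_Q$ in the same way. Then $\hat\beta_Q=1$, and $\hat t_{Qi}=T_{Q,i}\hat t_Q$ with convex maps $T_{Q,i}$. As $|Q|\to0$, the rescaled obstacle tends to the identity in $C^1$. By stability and the formula for $D_Q$,

$$T_{Q,i}\to T_i\ \text{ locally uniformly},\qquad\hat\alpha_Q\to\alpha.\tag{4.1}$$

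This convergence and the constants in the next lemma are uniform over compact subsets of $\{\eta\in C^1(\bar I):\eta'>0\}$.

**Lemma 9.** Given $\varepsilon,M>0$, there is a $C$ such that, for all $Q\subseteq I$ and all $w$, the slopes of $\hat t_{Qw}\mapsto\hat t_Q$ on $[-M,M]$ lie between $C^{-1}2^{-\varepsilon|w|}\rho_w$ and $C2^{\varepsilon|w|}\rho_w$.

*Proof.* The concave maps $T_{Q,i}^{-1}$ converge to the $C^1$ maps $f_i$, so their one-sided derivatives converge locally uniformly too. Their slopes are bounded above and below, and for small $Q$ they are uniform contractions.

Follow a point of $[-M,M]$ through these maps, and a point of $\bar J$ through the corresponding $f_i$. Both sequences stay bounded. Each step multiplies their distance by at most $b/2$ and adds an error that tends to zero as the level grows. Apart from boundedly many steps at either end, the factors in the two chain rules therefore agree up to a factor $2^{\pm\varepsilon}$. The mean value theorem for $f_w$ finishes the proof. □

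Fix a compact interval $Z\subset J$ of length greater than 1 whose interior contains $f_{01}(\bar J)$. We call $Q\subseteq I$ *central* if $\hat t_Q\in Z$.

**Lemma 10.** The following statements hold in $I$.

1. The digits of an infinite nested sequence of mixed cells are not eventually constant. A nondyadic $x\in Q$ lies in $\Gamma$ if and only if $\gamma_Q(x)=t_Q$.
2. A small central cell is mixed and has a central child. A small cell $Q$ is central if $Q01$ is mixed, or if both its children are mixed.
3. If $N_n\gtrsim2^{\delta n}$ with $\delta>0$, there are $\gtrsim2^{\delta n}/n$ central cells of level $n$ for all large $n$.

*Proof.* For small cells $R$, (4.1) gives $\alpha_{R0}<\alpha_{R1}$ and $\beta_{R0}<\beta_{R1}$. By (2.3), for long $w$ the interval $J_{Q,w0}$ shares exactly its left endpoint with $J_{Q,w}$, and $J_{Q,w1}$ shares exactly its right endpoint. The limit point along an infinite word is thus interior to all the intervals precisely when the word is not eventually constant. With Lemma 4, this proves 1.

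By (3.2), each $t\in Z$ has an image $T_it\in\operatorname{int}Z$. Also,

$$f_0(\bar J)\cap f_1(\bar J)=[\xi,f_0(1)]\subset f_{01}(\bar J).$$

So 2 follows from (4.1) and compactness.

The difference $N_{k+1}-N_k$ counts cells with two mixed children. Hence some sufficiently fine level below $n$ has $\gtrsim2^{\delta n}/n$ of them. By 2, each has a central descendant of level $n$. □

We call $I$ *$\delta$-thick* if the nondyadic points of $\Gamma_I$ carry a probability measure $\mu$ with $\mu(Q)\lesssim|Q|^\delta$ for all cells $Q$. This implies $\dim_H\Gamma_I\ge\delta$ and $N_n\gtrsim2^{\delta n}$.

**Theorem 11.** Let $s_*<s<1/2$. There is a $\delta=\delta(s)>0$ such that, for every $\eta$ and $h$, each noncritical cell $I$ with $\Gamma_I\ne\emptyset$ is $\delta$-thick and satisfies

$$\delta\le\dim_H\Gamma_I\le\overline{\dim}_B\Gamma_I\le1-\delta.$$

If $0<s\le s_*$, then for $\eta(x)=x$ and a suitable $h$ the active set is $[1/3,1)$.

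*Proof.* Every point of $J$ can be moved into $\operatorname{int}Z$ by iterating $T_0$ or $T_1$, because by (3.2) the steps are shorter than $|Z|$. Lemma 7 thus provides, for each $t\in Z$, two words, neither a prefix of the other, that send $t$ into $\operatorname{int}Z$. By compactness, their lengths can be bounded by some $L=L(s)$, with images uniformly inside $Z$. By (4.1), every small central cell contains two disjoint central cells at most $L$ levels below it.

Lemma 4 gives an infinite nested sequence of mixed cells in $I$. By Lemma 10, it contains arbitrarily small central cells. Start from one of them and divide the mass equally at each splitting. This shows that $I$ is $1/L$-thick.

Choose $k$ with $f_0^k(\bar J)\cap f_1^k(\bar J)=\emptyset$. For small $Q$, the cells $Q0^k$ and $Q1^k$ are not both mixed. Hence $N_{n+k}\le(2^k-1)N_n$ for large $n$, and (2.4) gives the upper bound.

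For $s\le s_*$, take $h=\tau/2$ with $\tau$ from Lemma 7. The two halves have normalized states $\tau$ and $\tau-1\le\alpha$. The mixed cells follow the digits $0101\ldots$ of $1/3$. Their siblings on the left are inactive, and those on the right are active. □

**Theorem 12.** Let $0<s<1/2$. There is a $\delta=\delta(s)>0$ with the following property. For every $\eta$ and every noncritical cell $I$,

$$\int_{\mathbb R}N_n\,dh=2^{(d(s)+o(1))n}.$$

Moreover, for almost every $h$ with $\Gamma_I\ne\emptyset$, the cell $I$ is $\delta$-thick and

$$\delta\le\dim_H\Gamma_I\le\overline{\dim}_B\Gamma_I\le d(s).$$

*Proof.* The map $h\mapsto\hat t_I$ is bi-Lipschitz. By Lemma 9, the set of $h$ for which $Iw$ is mixed has length $2^{o(|w|)}\rho_w$. This proves the first formula. The upper bound then follows from Markov's inequality, the Borel–Cantelli lemma and (2.4).

By Lemma 8 and (3.4), choose $L\ge6$ such that the sum of $f_v'(\alpha)$ over forced words of length $L$ is at most $1/8$. The sum over all words of length $L$ is at most $2^L$. Consider words $w$ made of $m$ blocks of length $L$, at most $m/L$ of which are not forced. Summing first over the positions of these blocks, we get

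$$\sum_w\rho_w\le|J|\,2^m\,(2^L)^{m/L}\,8^{-5m/6}=|J|\,2^{-m/2}.$$

By Borel–Cantelli, for almost every $h$ only finitely many such cells $Iw$ are mixed.

At sufficiently fine levels, a block of mixed cells whose siblings are not mixed spells a forced word. Indeed, there are finitely many words of length $L$. If one of them occurs in this way at arbitrarily fine levels, a limit of the normalized states shows, by (4.1), that it is forced.

Consequently, for almost every $h$, each mixed $Iw$ has at least $|w|/L^2-C$ ancestors in $I$ with two mixed children. Dividing mass equally among mixed children shows that $I$ is $L^{-2}$-thick. □

## 5 The Dimension for Typical Obstacles

We now show that the bound $d(s)$ is attained. As in [11], we gain transversality from independent random perturbations. Here, however, their relative size must tend to zero at fine scales, and a perturbation of one cell changes the states of the others.

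Fix $r\ge2$ such that $T_0^r(Z)$ and $T_1^r(Z)$ miss $\bar J$. Let $\chi\in C_c^\infty(0,1)$ be symmetric, with $0\le\chi\le1$ and $\chi=1$ on $[2^{-r},1-2^{-r}]$. Let $\chi_Q$ be its copy on $Q$, of the same height. Given $\varepsilon_0>0$, set

$$A_n:=\varepsilon_02^{-n}\begin{cases}k^{-2},&n=2^k,\ k\ge1,\\ n^{-2},&\text{otherwise},\end{cases}\qquad\zeta:=\sum_{Q\ne\Omega}a_Q\chi_Q,$$

where the $a_Q$ are independent and uniform on $[-A_{\ell(Q)},A_{\ell(Q)}]$. The realizations of $\zeta$ form a compact subset of $C^1[0,1]$, with norms $\lesssim\varepsilon_0$. We consider $\eta=\eta_0+\zeta$ with $\eta_0\in C^1[0,1]$.

Fix $0<\delta<\delta'<d(s)$. By (3.4), there is an $L$ such that $\sum_vf_v'(1)\ge2^{\delta'L}$, where $v$ runs over the words of length $L$ ending in $01$. For a cell $S$, let $X_S\subset S$ be the compact set of points whose digits relative to $S$ are concatenations of such words. These points are nondyadic.

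The *energy* of a measure on $X_S$ is the double integral of $2^{\delta|x\wedge y|}$, where $x\wedge y$ is the common prefix relative to $S$. Let $B_S\subset[\alpha_S,\beta_S]$ be the set of $t$ for which $X_S\cap\gamma_S^{-1}(t)$ carries a probability measure of finite energy. Call $S$ *good* if $t_S\in B_S$.

The function $\gamma_S(x)$ is continuous in $(\eta,x)\in C^1\times X_S$, and energy is weakly lower semicontinuous. So being good is an $F_\sigma$ condition on $(\eta,h)$. By Lemma 10 and the energy criterion for dimension, a noncritical cell $I$ that contains a good cell has $\dim_H\Gamma_I\ge\delta$.

**Lemma 13.** Fix the coefficients of levels below $n_0$, and suppose that $\eta'>0$ on $\bar I$ for all values of the others. For each $S\subseteq I$ with $\ell(S)\ge n_0$, there is a random variable $\mathcal I_S$ such that

$$|B_S|\ge|S|/\mathcal I_S,\qquad\mathbb E\,\mathcal I_S\lesssim\ell(S)^2.$$

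The expectation is over the $a_Q$ with $Q\subseteq S$. The bound is uniform in $S$ and in the remaining coefficients.

*Proof.* Let $m$ be the product measure on $X_S$ with block weights proportional to $f_v'(1)$. Supermultiplicativity gives $m(Sw)\lesssim2^{-\delta'|w|}\rho_w$. Fix $0<\varepsilon<\delta'-\delta$.

Take $x,y\in X_S$ with $x\in Sw0$, $y\in Sw1$ and $|w|=k$. Put $\Delta:=\gamma_{Sw0}(x)-\gamma_{Sw1}(y)$. Siblings have the same state, so Lemma 9 gives

$$\frac{|\gamma_S(x)-\gamma_S(y)|}{|S|}\gtrsim2^{-\varepsilon k}\rho_w\frac{|\Delta|}{|Sw|}.$$

There is a cell $Q\subseteq Sw0$, at most $L$ levels below $Sw0$, with $x\in Q01$. Then $\chi_Q(x)=1$. By (2.5), $\Delta$ grows at rate at least 1 as a function of $a_Q$. Since $A_n\ge\varepsilon_0n^{-2}2^{-n}$, it follows that

$$\mathbb P\big(|\gamma_S(x)-\gamma_S(y)|\le2^{-j}|S|\big)\lesssim2^{-j}2^{\varepsilon k}\rho_w^{-1}(\ell(S)+k)^2.$$

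Define

$$\mathcal I_S:=\liminf_{j\to\infty}\ 2^j\iint_{|\gamma_S(x)-\gamma_S(y)|\le2^{-j}|S|}2^{\delta|x\wedge y|}\,dm(x)\,dm(y).\tag{5.1}$$

We have $\sum_{|w|=k}m(Sw)^2/\rho_w\lesssim2^{-\delta'k}$. Fatou's lemma therefore yields

$$\mathbb E\,\mathcal I_S\lesssim\sum_k2^{(\delta+\varepsilon-\delta')k}(\ell(S)+k)^2\lesssim\ell(S)^2.$$

The rest is the classical slicing argument, cf. [16, Chapter 10]. Assume $\mathcal I_S<\infty$. Let $m_{j,t}$ be the restriction of $2^jm$ to the points whose value of $\gamma_S$ lies in the same dyadic interval of length $2^{-j}|S|$ as $t$. The integral of its energy against $dt/|S|$ is at most the $j$-th expression in (5.1).

With respect to $dt/|S|$, the total masses form a martingale with bounded support, integral 1 and squared $L^2$ norms at most $\mathcal I_S$. By Cauchy–Schwarz, the limit is positive on a set of measure at least $|S|/\mathcal I_S$. For almost every $t$ in this set, Fatou's lemma gives a subsequence of $m_{j,t}$ with bounded energy. Any weak limit of it is nonzero, has finite energy, and lives on $X_S\cap\gamma_S^{-1}(t)$. Hence $t\in B_S$. □

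The next lemma controls the interaction between cells.

**Lemma 14.** There is a $\kappa=\kappa(s,r)>0$ such that the following holds for large even $n$. Let $Q_1,\dots,Q_N$, $N\le n^5$, be cells of level $n$ in one half $H$ of $\Omega$, with distinct ancestors of level $n/2$. Let $R_i\subset Q_i$ have level $n+r$. If two obstacles agree outside $\bigcup Q_j$ and differ by at most $a$, then their states $t_{R_i}$ differ by at most $(1-\kappa)a$.

*Proof.* Put

$$W:=p\sum_{j=1}^N\sum_{k\ge1}b^{n-k}P_k1_{Q_j}.$$

Comparing Haar coefficients gives $D_HW=b^{n-1}\sum_j1_{Q_j}$, so $W$ is a supersolution on $H$. Also $W\ge0$, and $W\ge1$ on $\bigcup Q_j$. By Lemma 1, the two solutions differ by at most $a\min(1,W)$ on $H$.

Let $Q'$ be the ancestor of $Q_i$ of level $n-k_0\ge n/2$. Then $\langle P_k1_{Q_i}\rangle_{Q'}=2^{\min(k,n-k_0)-n}$. For $j\ne i$, the mean $\langle P_k1_{Q_j}\rangle_{Q'}$ is at most $2^{k-n}$ and vanishes for $k\ge n/2$. Hence

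$$\langle W\rangle_{Q'}\lesssim(b/2)^{k_0}+N(b/2)^{n/2}.$$

For a fixed large $k_0$ and all large $n$, this gives $\langle W\rangle_{Q'}\le1/2$. By (2.2), $t_{R_i}$ is a convex combination of $h$ and the means of $u$ over the ancestors of $R_i$ in $H$. The weight of $Q'$ is $pb^{1-k_0-r}$, and we let $\kappa$ be half of it. □

**Theorem 15.** Let $0<s<1/2$, $\eta_0\in C^1[0,1]$ and $\varepsilon_0>0$. Almost surely, the obstacle $\eta_0+\zeta$ has the following property. For almost every $h$, each noncritical cell $I$ with $\Gamma_I\ne\emptyset$ satisfies

$$\dim_H\Gamma_I=\dim_B\Gamma_I=d(s).$$

The property is thus typical in the sense of prevalence [10]. In particular, it holds on a dense subset of $C^1[0,1]$.

*Proof.* Fix $h$, $I$ and $\delta<d(s)$. Let $\mathcal G$ be the event that $I$ contains a good cell, and let $\mathcal F_n$ be generated by the coefficients of levels below $n$. Let $\omega$ be any realization for which $\eta'>0$ on $\bar I$ and $\liminf n^{-1}\log N_n>0$. We claim that

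$$\liminf_{k\to\infty}\mathbb P(\mathcal G\mid\mathcal F_{2^k})(\omega)>0.\tag{5.2}$$

By Lévy's zero–one law, almost every such $\omega$ then lies in $\mathcal G$. Theorem 12 supplies the growth condition and the upper bound for almost every $h$. Fubini's theorem, reflection, and a countable union over $I$ and $\delta$ then prove the theorem.

*Choice of cells.* For large $n_0$, all realizations that agree with $\omega$ on the levels below $n_0$ have $\eta'>0$ on $\bar I$. Our constants refer to this compact family. Let $n=2^k$ be large, $N:=n^5$ and $A:=A_n$.

By Lemma 10, we can choose cells $R_i\subset Q_i\subset I$ as in Lemma 14, all central for $\omega$. The choice of $r$ ensures that $R_i$ is neither $Q_i0^r$ nor $Q_i1^r$, so $\chi_{Q_i}=1$ on $R_i$. The coefficients of levels at least $n$ change $\eta$ by $o(2^{-n})$. By stability and (4.1), $R_i$ is mixed whatever their values.

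Write $a_i:=a_{Q_i}$ and $\mathbf a:=(a_1,\dots,a_N)$. Fix the other coefficients of level $n$ arbitrarily, and call those of levels above $n$ *fine*. Choose $S_i\subset R_i$, $2k$ levels below $R_i$, that is mixed when $\mathbf a$ and all fine coefficients vanish. Then $|S_i|=n^{-2}2^{-n-r}$, and the fine coefficients change $\eta$ by at most $\sum_{j>n}A_j\lesssim|S_i|$.

*The target sets.* Fix the fine coefficients and put $y_i(\mathbf a):=t_{R_i}-a_i$. On $R_i$, the vector $\mathbf a$ only adds the constant $a_i$ to the obstacle. Hence $t_{S_i}-a_i=\Psi_i(y_i)$, where $\Psi_i$ is a composition of $2k$ maps $\Phi_Q$ for the obstacle with $\mathbf a=0$. The slopes of $\Psi_i$ lie in $[n^{-4s},1]$.

With $B_{S_i}$ and $\mathcal I_{S_i}$ also computed for $\mathbf a=0$, the cell $S_i$ is good exactly when

$$y_i(\mathbf a)\in Y_i:=\Psi_i^{-1}(B_{S_i}).$$

We have $|Y_i|\ge|S_i|/\mathcal I_{S_i}$. By stability and the choice of $S_i$, the set $B_{S_i}$ lies within $C|S_i|$ of $\Psi_i(y_i(0))$. So $Y_i$ lies within $Cn^{4s-2}2^{-n}=o(A)$ of $y_i(0)$.

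*Two moments.* Lemma 14 states that

$$|y_i(\mathbf a)-y_i(\mathbf a')+a_i-a_i'|\le(1-\kappa)\|\mathbf a-\mathbf a'\|_\infty.\tag{5.3}$$

Let $a_i$ run through $[-A,A]$, with the other entries fixed. Then $y_i$ is 2-Lipschitz and, by (5.3) with $\mathbf a'=0$, takes every value within $\kappa A$ of $y_i(0)$. In particular it covers $Y_i$.

Now fix all entries except $a_i$ and $a_j$, where $i\ne j$. By (5.3), the map $(a_i,a_j)\mapsto(y_i,y_j)$ has a $\kappa^{-1}$-Lipschitz inverse in the maximum norm. These two observations give

$$\mathbb P_{\mathbf a}(y_i\in Y_i)\ge\frac{|Y_i|}{4A},\qquad\mathbb P_{\mathbf a}(y_i\in Y_i,\ y_j\in Y_j)\le\frac{|Y_i||Y_j|}{4\kappa^2A^2}.$$

If the number of good $S_i$ has mean $\Lambda$, its second moment is thus at most $\Lambda+4\kappa^{-2}\Lambda^2$. Whenever $\sum|Y_i|\ge4A$, we have $\Lambda\ge1$, and some $S_i$ is good with probability at least $(1+4\kappa^{-2})^{-1}$.

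By Lemma 13, the fine coefficients satisfy $\sum_i\mathcal I_{S_i}\lesssim Nn^2$ with probability at least $1/2$. In that case, Cauchy–Schwarz gives

$$\sum_i|Y_i|\ge\frac{|S_1|N^2}{\sum_i\mathcal I_{S_i}}\gtrsim n2^{-n},$$

which exceeds $4A$ for large $n$. This proves (5.2). □

## 6 Applications

Let $V_j$ be the range of $P_j$. The scheme [6, (5.2)], with the mean value term included, computes the minimizer $u_j$ of $\|v-h\|_s$ over $v\in V_j$ with $v\ge P_j\eta$, for $h=0$.

**Corollary 16.** For Lipschitz $\eta$, we have $\|u_j-u\|_{L^\infty}\le2^{-j-1}\operatorname{Lip}(\eta)$. If some noncritical cell is $\delta$-thick, as in Theorems 11 and 12, then the discrete active set $\{u_j=P_j\eta\}$ has $\gtrsim2^{\delta j}/j$ connected components for large $j$.

*Proof.* The projection $P_j$ preserves the constraint $v\ge P_j\eta$ and does not increase $\|v-h\|_s$. So $u_j$ solves (1.1) with obstacle $P_j\eta$, and stability gives the error bound.

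Let $Q$ be a central cell of level $j-j_0$. Replacing $\eta$ by $P_j\eta$ changes $t_Q$ and $\beta_Q$ by $O(2^{-j_0}|Q|)$. It also removes the tail of the Haar series of $D_Q\eta$, which changes $\alpha_Q$ by $O((b/2)^{j_0}|Q|)$. For a fixed large $j_0$, the cell $Q$ thus remains mixed. By Lemma 4, its interior contains an endpoint of a component. Lemma 10 counts these cells. □

The first assertion is consistent with the rate $2^{-j}$ observed for the put in [6, Section 5.2]. The second shows that this convergence is accompanied by exponential fragmentation of the active set.

**Example 17** (Perpetual American Put)**.** Let $h=0$ and $\eta(x)=(K-e^x)_+$ with $1<K\le e$. Solutions with $h=0$ are nonnegative, so $u$ is also the solution for the obstacle $K-e^x$. For that obstacle both halves of $\Omega$ are noncritical. On one of them its infimum is nonpositive and its supremum is positive, so this half is mixed.

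For $s=1/4$ we have $b=\sqrt2>b_*$. By Theorem 11, for *every* such strike $K$, the exercise region $\{u=K-e^x\}$ has a boundary of Hausdorff dimension strictly between 0 and 1. In particular, it has infinitely many components. Varying $K$ shifts the obstacle, so for almost every $K$ the dimension is at most $d(1/4)$. Lemma 6 places this constant in $(0.264,\,0.5)$.

The strike in [6] is $K=e^{1/2}$. The left half is then noncritical for $\eta$ itself, so Corollary 16 applies. Furthermore, $u=0$ on $[1/2,1)$, while $u\ge0$ and $u\not\equiv0$. The Gagliardo inner product of $u$ with a nonzero smooth $\phi\ge0$ supported in $(1/2,1)$ is therefore negative. Hence the limit of the scheme does not solve the obstacle problem for the Gagliardo norm, and the convergence statement in [6, Section 5.1] has to be read with the Haar norm.

## 7 Conclusion

Exchanging the $H^s$ norm for its Haar equivalent leaves the function space and the feasible set unchanged, but it alters the geometry of the solution. Where the obstacle is $C^1$ without critical points, the free boundary is fractal for every shift above a sharp algebraic threshold in $4^s$, and for almost every shift at or below it. For typical $C^1$ obstacles its dimension there is the universal constant $d(s)$.

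We have not proved that the dimension equals $d(s)$ for a prescribed obstacle such as $\eta(x)=x$, and we know no closed formula for $d(s)$. When the active set of the original fractional problem matters, our results suggest keeping the original energy and using the norm equivalence for preconditioning.
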